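# WL meet SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morris, Geerts, Tönshoff, and Grohe tied the VC dimension of graph neural networks (GNNs) to the Weisfeiler–Leman algorithm (WL). They asked what role WL plays for over-parameterized GNNs trained by stochastic gradient descent (SGD). Counting WL classes cannot settle this, because the lowest level of the WL hierarchy already identifies almost every graph. We answer the question on dense Erdős–Rényi graphs, for GNNs of every order $k$ with smooth activations and order-normalized aggregation. For labels given by small subgraph counts, we determine the limiting test error of polynomial-time SGD: it is the squared norm of the part of the label not explained by signed counts of patterns of treewidth below $k$. The number of samples needed depends on neither the width nor the graphs' order. Patterns of larger treewidth cannot be learned in polynomially many epochs from any number of samples, although the networks can express them. Thus the hierarchy is strict for learning on graphs where it collapses for expressivity. The main tool is a structure theorem for homomorphism counts in random graphs, valid for every minor-closed class of patterns.

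## 1 Introduction

The expressive power of GNNs is usually measured by the Weisfeiler–Leman hierarchy. Message-passing networks match the 1-WL, and higher-order networks, called $k$-GNNs, match the $k$-WL [Morris et al., 2019; Xu et al., 2019]. Morris et al. [2023] carried this correspondence over to generalization. They showed that on graphs of bounded order, the VC dimension of GNNs of unrestricted width equals the number of graphs that WL distinguishes.

Two questions remain. The first, posed in that paper, is how graph structure and WL affect *over-parameterized* GNNs trained by SGD, for which VC bounds are vacuous. The second is why more expressive architectures often generalize *better* [Morris et al., 2024, Challenge III.1]. Distinguishing power does not explain this. The 1-WL identifies almost all graphs [Babai et al., 1980], and it splits the 4,337 graphs of the Mutagenicity dataset into 4,317 classes [Morris et al., 2023]. On such data, all levels of the hierarchy have essentially the same expressive power and the same VC bound.

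We answer both questions on the random graph $G(n,p)$ with $p$ fixed. Our results are as follows.

1. Over-parameterized $k$-GNNs generalize from a number of samples that is *independent of the width and of $n$*. However, they only predict the part of the label carried by patterns of treewidth below $k$. This holds for arbitrary weights if the activation is polynomial, and under polynomial norm bounds if it is smooth; see Theorem 2.
2. SGD on all layers of a wide, randomly initialized $k$-GNN *attains* this limit in polynomial time; see Theorem 3.
3. Consequently, the signed count of a pattern $H$ is learned in polynomially many epochs *if and only if* $\mathrm{tw}(H)<k$; see Corollary 4.
4. For *every minor-closed class* of patterns, homomorphism counts and signed subgraph counts span asymptotically the same space; see Theorem 5.

The following table summarizes the situation for the signed count of a fixed pattern $H$ in $G(n,1/2)$ and sufficiently deep $k$-GNNs with activation $\tanh$.

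| | $\mathrm{tw}(H)<k$ | $\mathrm{tw}(H)\ge k$ |
|---|---|---|
| Expressible on almost all graphs | yes | yes |
| Relative test error of polynomial-time SGD | at most $\varepsilon$ | at least $1-o(1)$ |
| Samples | $O(1)$ suffice | no number suffices |

### 1.1 Related work

**Limits of GNNs and more expressive architectures.** Two graphs are indistinguishable by the oblivious $k$-WL exactly when they have the same homomorphism counts from all graphs of treewidth below $k$ [Dvořák, 2010; Dell et al., 2018]. Geerts and Reutter [2022] and Zhang et al. [2024] use treewidth and homomorphism counts to compare architectures. Roberson [2022] asked which further homomorphism counts are determined by those from a minor-closed class. Neuen [2024] answered this for bounded treewidth. Building on Curticapean et al. [2017], he deduced that the $k$-WL determines the number of copies of $H$ exactly when every homomorphic image of $H$ has treewidth below $k$.

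These separations rely on specially constructed pairs of graphs, as do the recent limitations for GNNs with random features [Nerem et al., 2026]. They do not apply to graphs that the 1-WL identifies.

**GNNs on random graphs.** A fixed GNN with normalized aggregation converges to a limit on large random graphs [Keriven et al., 2020; Maskey et al., 2022]. On $G(n,p)$, fixed classifiers become asymptotically constant [Adam-Day et al., 2023]. Our weights depend on $n$ and can amplify the fluctuations around this limit by any polynomial factor, so we must control these fluctuations to all orders.

Trees are known to describe the leading behavior of first-order iterations on random matrices [Montanari and Wein, 2022; Jones and Pesenti, 2024]. This is the closest precedent we know for the case $k=2$. Signed subgraph counts were studied by Janson [1994]. They are natural test statistics, for example for detecting latent geometry [Bubeck et al., 2016].

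**GNNs' generalization capabilities.** VC bounds for smooth activations are polynomial in the number of parameters and in the graphs' order [D'Inverno et al., 2025]. Other bounds use norms [Garg et al., 2020; Liao et al., 2021] or covering numbers [Levie, 2023]. Franks et al. [2024] relate added expressivity to margins. Du et al. [2019] analyze infinitely wide GNNs through their tangent kernel. To our knowledge, no earlier result gives matching upper and lower bounds on the test error of trained GNNs across the WL hierarchy.

## 2 Preliminaries

Fix $p\in(0,1)$ and $k\ge2$, and let $G\sim G(n,p)$ have vertex set $[n]$. For a random variable $u$, put $\|u\|=(\mathbb E u^2)^{1/2}$. We write $|\cdot|$ for Euclidean and Frobenius norms. Asymptotics refer to $n\to\infty$. Implied constants never depend on the width or the sample size.

**Graphs.** Define

$$X_{ab}=\frac{\mathbf 1[ab\in E(G)]-p}{\sqrt{p(1-p)}}\quad(a\ne b),\qquad X_{aa}=0 .$$

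The *signed homomorphism count* of a multigraph $F$ is

$$\hom(F)=\sum_{\varphi\colon V(F)\to[n]}\ \prod_{uv\in E(F)}X_{\varphi(u)\varphi(v)} .$$

Let $\mathrm{inj}(F)$ be the same sum over injective maps. A *pattern* is a simple graph without isolated vertices, taken up to isomorphism. The empty graph is a pattern. The *signed count* of a pattern $F$ is $\chi_F=\mathrm{inj}(F)/\|\mathrm{inj}(F)\|$, where $\|\mathrm{inj}(F)\|=\Theta(n^{|V(F)|/2})$. The signed counts of patterns with at most $n$ vertices form an orthonormal basis of the isomorphism-invariant functions of $G$.

### 2.1 The Weisfeiler–Leman algorithm

We use the oblivious $k$-WL, as do Morris et al. [2023]. The *type* of a tuple $\mathbf v\in[n]^k$ records which entries are equal and which are adjacent. Let $\mathbf v[w/j]$ be $\mathbf v$ with its $j$th entry replaced by $w$. The algorithm first colors tuples by type. It then repeatedly refines the color of $\mathbf v$ by the $k$ multisets of colors of the tuples $\mathbf v[w/j]$, $w\in[n]$. The case $k=2$ has the power of the 1-WL, or color refinement.

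### 2.2 Graph neural networks

Let $\mathbf 1_\tau$ be the indicator of the type $\tau$. For a function $h$ on tuples, put $A_0h=h$ and

$$(A_jh)(\mathbf v)=\frac1n\sum_{w\in[n]}h(\mathbf v[w/j])\qquad(j\in[k]).$$

A *$k$-GNN* of depth $L$ and width $d$ starts from $h^{(0)}=1$ and computes

$$x^{(t)}=\Big(1,\ \big(A_j(\mathbf 1_\tau h^{(t-1)})\big)_{0\le j\le k,\ \tau}\Big),\qquad h^{(t)}=d^{-1/2}\sigma\big(W^{(t)}x^{(t)}\big)\in\mathbb R^d .$$

Its output is

$$f(G)=\langle a,z_W(G)\rangle,\qquad z_W(G)=n^{-k}\sum_{\mathbf v}h^{(L)}(\mathbf v).$$

We call $W=(W^{(1)},\dots,W^{(L)})$ the *hidden weights* and $a$ the *readout*. The case $k=2$ contains message-passing networks with order-normalized sums, by storing the states of $u$ and $v$ side by side at $(u,v)$.

An activation $\sigma$ is *smooth* if it is infinitely differentiable, it is not affine, and each derivative of positive order is bounded. Examples are $\tanh$, the sigmoid, softplus, GELU, and SiLU. The *gain* of a network is $\prod_t\lambda_t$, where $\lambda_t$ is the maximum of $1$ and the norms of the rows of $W^{(t)}$.

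**Test error.** A *label* is a real random variable $y$, jointly distributed with $G$, such that $\|y\|\le1$ and $\mathbb Ey^4\le M$ for a fixed $M$. It may be noisy and may depend on $n$. The test error of $f$ is $R(f)=\|f-y\|^2$. The training error $\widehat R(f)$ is the mean squared error on $m$ independent samples.

Let $\Pi_{k,s}$ be the orthogonal projection onto the span of the $\chi_F$ with $\mathrm{tw}(F)<k$ and $|V(F)|\le s$. Put

$$\mathcal E_{k,s}(y)=\|y-\Pi_{k,s}y\|^2,\qquad \mathcal E_k(y)=\mathcal E_{k,n}(y).$$

If $\mathbb E[y\mid G]$ is a linear combination of counts of subgraphs with at most $s$ vertices, then $\mathcal E_{k,s}(y)=\mathcal E_k(y)$.

**SGD.** We start from hidden weights $W_0$ with independent standard Gaussian entries and from $a=0$. We run $T$ epochs, each visiting the $m$ samples in any order. A visit to $(G_i,y_i)$ makes a gradient step on $\frac12(f(G_i)-y_i)^2$ in *all* parameters, with step size $\eta=1/(m\sqrt T)$. Among the iterates at the start of an epoch, we return one with the smallest training error.

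## 3 WL meet SGD

We first record that expressivity places no restriction on what can be predicted on random graphs.

**Proposition 1.** *Let $p=1/2$, and let $\sigma$ be smooth and analytic. There are a depth $L$ and sets of $n$-vertex graphs of probability $1-o(1)$ on which every isomorphism-invariant function can be approximated arbitrarily well by $k$-GNNs of depth $L$ and gain $1$.*

In particular, these networks shatter almost all graphs. We now show that the picture changes completely once the readout is bounded by any polynomial in $n$. Fix $L$, $\sigma$, and a constant $C>2$, and consider three classes of $k$-GNNs of depth $L$.

- $\mathcal N_{\rm poly}$: the activation is a polynomial. The width and all weights are arbitrary.
- $\mathcal N_{\rm gain}$: the activation is smooth, the gain is at most $n^{1/2-1/C}$, and $|a|\le n^C$. The width is arbitrary.
- $\mathcal N_{\rm init}$: the activation is smooth, the width is any given $d=d(n)$, $|a|\le n^C$, and $(1+|a|)\,|W-W_0|\le n^{-2/3}\sqrt d$.

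The first class includes unnormalized sum aggregation. The first two make no reference to an initialization, so they allow feature learning. Statements about the third hold on an event of probability $1-o(1)$ for $W_0$.

**Theorem 2.** *Let $\mathcal N$ be one of these classes. There are constants $D$ and $K$, depending only on $k,L,p,\sigma,C,M$, such that the following hold for all large $n$ and every label $y$.*

*(a) Every $f\in\mathcal N$ satisfies $R(f)\ge\mathcal E_{k,D}(y)-Kn^{-1/2}$.*

*(b) Let $\varepsilon,\beta\in(0,1)$ and $m,n\ge K/(\beta\varepsilon^2)$. With probability at least $1-\beta$, all $f\in\mathcal N$ satisfy*

$$|\widehat R(f)-R(f)|\le\varepsilon\,(1+R(f)).$$

Theorem 2 applies to every training method that stays in $\mathcal N$. Our main result is that SGD reaches the limit in part (a).

**Theorem 3.** *Let $\sigma$ be smooth. For every $s$ there is a depth $L_0$, and for every $L\ge L_0$ there is an exponent $c$, with the following property. For all $C\ge c$ and $\varepsilon,\beta>0$, there are $m_0$ and $n_0$ such that whenever*

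$$n\ge n_0,\qquad m\ge m_0,\qquad n^c\le T\le n^C,\qquad d\ge T^2,$$

*and for every label $y$, the network $f$ returned by SGD satisfies*

$$\mathcal E_k(y)-\varepsilon\ \le\ R(f)\ \le\ \mathcal E_{k,s}(y)+\varepsilon$$

*with probability at least $1-\beta$. The lower bound holds for every fixed depth, for all $n\le T\le n^C$, and for all iterates.*

There is no upper bound on the width, and $m_0$ depends on neither $n$ nor $d$. For labels given by counts of subgraphs with at most $s$ vertices, the two bounds match.

**Corollary 4.** *Let $H$ be a fixed pattern.*

*(a) If $\mathrm{tw}(H)<k$, then SGD on a sufficiently deep and wide $k$-GNN learns $\chi_H$ to any fixed error, from $O(1)$ samples and in polynomial time.*

*(b) If $\mathrm{tw}(H)\ge k$, then every network in the three classes has test error at least $1-O(n^{-1/2})$ on $\chi_H$. The zero function has error $1$.*

*(c) If $H$ is connected and $\mathrm{tw}(H)\ge k$, then every such network predicts $\mathbf 1[\chi_H>0]$ correctly with probability at most $1/2+o(1)$. As in Morris et al. [2023], a network predicts $1$ if $f\ge2/3$ and $0$ if $f\le1/3$.*

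Taking $H=K_{k+1}$ separates $k$-GNNs from $(k+1)$-GNNs for every $k$.

To prove Theorem 2, we approximate each network by a linear combination of homomorphism counts of bounded size and treewidth below $k$. The difficulty is that $\hom(F)$ also counts the quotients of $F$, which can have larger treewidth and large coefficients. For example, let $F$ be the forest consisting of two paths with two edges and one path with three edges. Then $\hom(F)$ contains a signed triangle count of norm $\Theta(n^{11/2})$, whereas $\mathrm{inj}(F)$ has norm only $\Theta(n^5)$. A network might try to isolate such a term by cancelling everything larger. The next theorem shows that this is impossible.

**Theorem 5.** *Let $\mathcal F$ be a minor-closed class of graphs, and let $\mathcal F_D$ be its set of patterns with at most $D$ vertices. Let $\mathcal V$ be the span of $\{\hom(F):F\in\mathcal F_D\}$, and let $\Pi$ be the orthogonal projection onto the span of $\{\chi_F:F\in\mathcal F_D\}$.*

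*(a) For every $F\in\mathcal F_D$ there is $g_F\in\mathcal V$, with coefficients of size $n^{O(1)}$, such that $\|g_F-\chi_F\|=O(n^{-1/2})$.*

*(b) Every $q\in\mathcal V$ satisfies $\|q-\Pi q\|=O(n^{-1/2})\,\|q\|$.*

*The implied constants depend only on $D$ and $p$.*

Part (b) assumes nothing about the coefficients of $q$. The proof cancels all large quotients by counterterms, following the idea of renormalization for Feynman diagrams [Zimmermann, 1969]. The new point is that every counterterm can be taken to be a *minor* of $F$. We derive this from Rado's theorem on independent transversals.

**Discussion.** On random graphs, the number of WL classes does not govern the sample complexity of these over-parameterized GNNs. The WL hierarchy instead determines their limiting test error. Raising $k$ never increases $\mathcal E_k(y)$ and can lower it from $1$ to $0$, while the sample size stays independent of $n$. This gives a precise sense in which expressivity improves generalization even when the 1-WL separates all the data.

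The learnable patterns also differ from those that WL counts in the worst case. The oblivious 3-WL counts cycles of length up to seven but not eight [Arvind et al., 2020]. By Corollary 4, 3-GNNs learn the signed count of cycles of every fixed length.

## 4 Limitations, possible road maps, and future work

Our results concern dense Erdős–Rényi graphs without vertex features. They do not settle the question of Morris et al. [2023] for other distributions, in particular sparse ones. They do not cover ReLU, or smooth networks of gain $\sqrt n$ and above, which unnormalized sums and batch normalization can produce.

Theorem 2 allows feature learning, but Theorem 3 is proved for widths at which the hidden weights move little. We have not optimized the constants, which grow quickly with $k$, $L$, and $C$, and we report no experiments. A version of Theorem 5 with growing $D$ would be a first step toward an explicit superpolynomial bound on the training time.

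## 5 Conclusion

We determined what over-parameterized $k$-GNNs with smooth activations learn by polynomial-time SGD on dense random graphs. They learn the signed counts of patterns of treewidth below $k$ from a bounded number of samples, and they learn no others. The WL hierarchy therefore controls generalization on almost all graphs, even though its lowest level already distinguishes them.

## A Missing proofs

### A.1 Proof of Theorem 5

**Multigraphs.** A loop makes $\hom$ vanish, and an isolated vertex multiplies it by $n$. Parallel edges can be removed with the identity

$$X_{ab}^2=1-\mathbf 1[a=b]+\frac{1-2p}{\sqrt{p(1-p)}}\,X_{ab},$$

whose terms correspond to deleting or contracting edges. Induction on the number of edges gives the following fact.

**(R)** If the underlying simple graph of a multigraph $F'$, without its isolated vertices, lies in $\mathcal F_D$, then $\hom(F')\in\mathcal V$, with coefficients of size $n^{O(1)}$.

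**Wick products.** Let $(Y_e)_{e\in S}$ be finitely many bounded random variables, and let $\kappa(Y_U)$ be the joint cumulant of those indexed by $U\subseteq S$. The Wick products ${:}Y_S{:}$ are defined recursively by

$$\prod_{e\in S}Y_e=\sum_{\mathcal U}\ {:}Y_{S\setminus\bigcup\mathcal U}{:}\ \prod_{U\in\mathcal U}\kappa(Y_U),\tag{1}$$

where $\mathcal U$ ranges over the families of disjoint nonempty subsets of $S$. We use two standard facts [Lukkarinen and Marcozzi, 2016].

- If the $Y_e$ are independent and centered, then ${:}Y_S{:}=\prod_{e\in S}Y_e$.
- The expectation $\mathbb E[{:}Y_S{:}\;{:}Y_{S'}{:}]$ is the sum of $\prod_U\kappa(Y_U)$ over the partitions of $S\sqcup S'$ in which every part $U$ meets both $S$ and $S'$.

For a multigraph $F'$, define $\mathrm{wick}(F')$ like $\hom(F')$, with the product over edges replaced by the Wick product.

**Lemma 6.** *If $F'$ has $i$ isolated and $v'$ other vertices, then $\|\mathrm{wick}(F')\|=O(n^{i+v'/2})$. If $F$ is a pattern with $v$ vertices, then $\|\mathrm{wick}(F)-\mathrm{inj}(F)\|=O(n^{(v-1)/2})$.*

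*Proof.* The isolated vertices contribute the factor $n^i$, so assume there are none. Expand the squared norm as a sum over pairs of maps $\varphi,\psi$. Each summand is $O(1)$. A joint cumulant of entries of $X$ vanishes unless they all belong to the same pair of vertices. So in a nonzero summand, each edge of either copy has the same image as some edge of the other copy. Hence $\varphi$ and $\psi$ have the same image, which leaves $O(n^{v'})$ pairs.

For a pattern, the injective maps contribute exactly $\mathrm{inj}(F)$. The other maps have images of size at most $v-1$, and the same argument applies to their sum. ∎

**Diagrams.** Fix $F\in\mathcal F_D$ with $v$ vertices, and a set $U$ of $j\ge2$ of its edges. The joint cumulant of the variables $X_{\varphi(e)}$, $e\in U$, is a constant $\kappa_j$ if $\varphi$ maps all these edges onto the same two-element set. Otherwise it is zero.

We express this cumulant through equalities. Orient the first edge of $U$ in a fixed way. A *gluing* $\gamma$ on $U$ is one of the following $2^{j-1}+1$ options.

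- Choose orientations of the other edges. Identify all tails with each other and all heads with each other. The weight is $c_\gamma=\kappa_j$.
- Identify all endpoints of the edges in $U$. The weight is $c_\gamma=-2^{j-1}\kappa_j$.

The cumulant equals the sum of $c_\gamma$ over the gluings whose identifications $\varphi$ respects. Indeed, if all edges map onto one two-element set, exactly one gluing is respected. If all endpoints have the same image, all gluings are respected and the weights cancel. Otherwise none is respected.

A *diagram* $P$ is a set of gluings on pairwise disjoint edge sets. Put $c_P=\prod_{\gamma\in P}c_\gamma$. The identifications in $P$ generate a partition of $V(F)$ into *classes*. An edge is *free* if it belongs to no gluing of $P$. Let $F/P$ be the multigraph whose vertices are the classes and whose edges are the free edges. First cumulants vanish, so applying (1) to the free edges gives

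$$\hom(F/P)=\sum_{Q\supseteq P}c_{Q\setminus P}\,\mathrm{wick}(F/Q),\tag{2}$$

where $Q$ ranges over diagrams.

A class is *closed* if no free edge is incident with it. Let $i(P)$ be the number of closed classes, and let $\mathrm{rk}(P)$ be $v$ minus the number of classes. Equivalently, $\mathrm{rk}(P)$ is the rank of the vectors $e_a-e_b\in\mathbb R^{V(F)}$, taken over the pairs $a,b$ identified by some gluing of $P$. Define the *excess* by

$$\mathrm{ex}(P)=i(P)-\mathrm{rk}(P).$$

Then $\mathrm{ex}(\emptyset)=0$, and Lemma 6 gives

$$\|\mathrm{wick}(F/P)\|=O\big(n^{(v+\mathrm{ex}(P))/2}\big).\tag{3}$$

Call $P$ *balanced* if $\mathrm{ex}(P')\le\mathrm{ex}(P)$ for all $P'\subseteq P$. For a class $Y$ of $P$, let $P_Y$ be the set of gluings of $P$ that contain an edge incident with $Y$.

**Lemma 7.** *The balanced subsets of a diagram $Q$ are closed under unions.*

*Proof.* Let $P\subseteq Q$. If $Y$ is a closed class of $P$, then no gluing of $Q\setminus P$ involves a vertex of $Y$. So $Y$ is a closed class of $Q$, and $Q_Y\subseteq P$. Conversely, a closed class $Y$ of $Q$ with $Q_Y\subseteq P$ is a closed class of $P$. Therefore

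$$i(P)=\sum_{Y\text{ closed in }Q}\mathbf 1[Q_Y\subseteq P].$$

This function of $P$ is supermodular, and $\mathrm{rk}$ is submodular. Hence $\mathrm{ex}$ is supermodular on the subsets of $Q$. For balanced $P_1\subseteq Q$ and any $P'\subseteq Q$, it follows that

$$\mathrm{ex}(P'\cup P_1)\ge\mathrm{ex}(P')+\mathrm{ex}(P_1)-\mathrm{ex}(P'\cap P_1)\ge\mathrm{ex}(P').$$

If $P_2\subseteq Q$ is also balanced and $P'\subseteq P_1\cup P_2$, two applications give $\mathrm{ex}(P_1\cup P_2)\ge\mathrm{ex}(P')$. ∎

The next lemma uses Rado's theorem in its defect form [Perfect, 1969]. Given finite sets of vectors $Z_1,\dots,Z_N$, the largest number of linearly independent vectors that can be chosen from distinct sets is

$$\min_{J\subseteq[N]}\Big(\operatorname{rank}\bigcup_{j\in J}Z_j+N-|J|\Big).$$

**Lemma 8.** *If $P$ is balanced, then the underlying simple graph of $F/P$, without its isolated vertices, is a minor of $F$.*

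*Proof.* Let $\mathcal Y$ be the set of closed classes. For $Y\in\mathcal Y$, let $Z_Y$ consist of the vectors $e_a-e_b$ such that some gluing of $P_Y$ identifies $a$ and $b$. If one edge of a gluing has an endpoint in $Y$, then all its edges do. So each such $a$ and $b$ lies in $Y$ or has a neighbor in $Y$.

For $\mathcal Y'\subseteq\mathcal Y$, put $P'=\bigcup_{Y\in\mathcal Y'}P_Y$. All members of $\mathcal Y'$ are closed classes of $P'$. Since $P$ is balanced,

$$|\mathcal Y'|-\operatorname{rank}\bigcup_{Y\in\mathcal Y'}Z_Y\ \le\ \mathrm{ex}(P')\ \le\ |\mathcal Y|-\mathrm{rk}(P).$$

By Rado's theorem, we can choose $\mathrm{rk}(P)$ independent vectors from distinct sets $Z_Y$. The corresponding pairs $\{a,b\}$ form a spanning tree on every class. If a pair was chosen from $Z_Y$, call the class containing this pair the *parent* of $Y$. Each closed class has at most one parent, and the other classes have none.

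Thus each non-closed class is the root of a tree, consisting of the classes whose chain of parents reaches it. These trees are disjoint. For a class $B$ in one of them, let $B^+$ be the union of $B$ and its descendants.

We show, by induction from the leaves, that $B^+$ induces a connected subgraph of $F$. Every pair $\{a,b\}$ in the spanning tree of $B$ was chosen from $Z_Y$ for a child $Y$ of $B$. The set $Y^+$ is connected by induction, and both $a$ and $b$ have a neighbor in $Y$. Every child arises in this way, so $B^+$ is connected.

Contract $B^+$ for each non-closed class $B$, and delete all remaining vertices. Free edges only meet non-closed classes, so the resulting minor contains the required graph. ∎

*Proof of Theorem 5.* Define integers $\mu(P)$ for balanced $P$ recursively by

$$\sum_{P'\subseteq P,\ P'\text{ balanced}}\mu(P')=\mathbf 1[P=\emptyset],$$

and put

$$\hat g=\sum_{P\text{ balanced}}\mu(P)\,c_P\hom(F/P).$$

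Lemma 8 and (R) give $\hat g\in\mathcal V$, with coefficients of size $n^{O(1)}$. By (2),

$$\hat g=\sum_Q c_Q\,\mathrm{wick}(F/Q)\sum_{P\subseteq Q,\ P\text{ balanced}}\mu(P).$$

By Lemma 7, $Q$ has a largest balanced subset $Q^*$. The inner sum is therefore $\mathbf 1[Q^*=\emptyset]$.

Suppose that $Q\ne\emptyset$ and $\mathrm{ex}(Q)\ge0$. Then some nonempty subset maximizes the excess among the subsets of $Q$. It is balanced, so $Q^*\neq\emptyset$. Hence the only surviving terms are $\mathrm{wick}(F)$ and terms of excess at most $-1$. The number of diagrams does not depend on $n$. By (3) and Lemma 6,

$$\|\hat g-\mathrm{inj}(F)\|=O(n^{(v-1)/2}).$$

Setting $g_F=\hat g/\|\mathrm{inj}(F)\|$ proves (a).

For (b), the Gram matrix of $(g_F)_{F\in\mathcal F_D}$ is $I+O(n^{-1/2})$. Since $\dim\mathcal V\le|\mathcal F_D|$, these functions form a basis of $\mathcal V$ for large $n$. Any $q=\sum_F\alpha_Fg_F$ has $|\alpha|=O(\|q\|)$. So $q$ is within $O(n^{-1/2})\|q\|$ of $\sum_F\alpha_F\chi_F$. ∎

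### A.2 Proof of Theorem 2

Write $\mathcal V_D$ for the space $\mathcal V$ of Theorem 5 when $\mathcal F$ is the class of graphs of treewidth below $k$.

**Terms.** A *term* is a function of $(G,\mathbf v)$ built from the indicators $\mathbf 1_\tau$ by products and by $A_1,\dots,A_k$. Its *size* is the number of nodes of its parse tree, and its *depth* is the number of levels. Its *mean* is its average over $\mathbf v\in[n]^k$. Terms take values in $[0,1]$. The next lemma is the usual correspondence between variables and treewidth [Dvořák, 2010; Geerts and Reutter, 2022].

**Lemma 9.** *The mean of a term of size $D$ lies in $\mathcal V_{D+k}$. Conversely, if $F$ is a pattern with $\mathrm{tw}(F)<k$, then $n^{-|V(F)|}\hom(F)$ is the mean of a linear combination of terms that does not depend on $n$.*

*Proof.* Each $\mathbf 1_\tau$ is a polynomial in the functions $X_{v_iv_j}$ and $\mathbf 1[v_i=v_j]$. Expand the term, giving each occurrence of an operator $A_j$ its own summation variable. Each monomial describes a multigraph on at most $D+k$ variables, with $X$-edges and equality edges. The parse tree is a tree decomposition of this multigraph, whose bags are the $k$ variables in scope. Contract the equality edges and apply (R).

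For the converse, take a rooted tree decomposition of $F$ with bags of size at most $k$. Give the vertices indices in $[k]$ that are distinct within each bag, and assign each edge to a bag containing it. Proceed from the leaves. At each bag, multiply the expressions of the children and the factors $X_{v_iv_j}$ of the assigned edges. These factors are linear combinations of type indicators. Then apply $A_j$ for each vertex of index $j$ in this bag that is absent from the parent bag. ∎

**Typical graphs.** Condition on the type $\tau'$ of $\mathbf v$. For $j\ge1$, the value $(A_j\mathbf 1_\tau)(\mathbf v)$ is, up to $O(1/n)$, an average of independent Bernoulli variables. Their mean $\pi_j(\tau',\tau)$ does not depend on $n$. Put $\pi_0(\tau',\tau)=\mathbf 1[\tau'=\tau]$.

Call $G$ *typical* if all these values, over all $\mathbf v$, $j$, and $\tau$, are within $\delta=(\log n)/\sqrt n$ of the corresponding $\pi_j(\tau',\tau)$. By Hoeffding's inequality, $G$ is atypical with probability $n^{-\omega(1)}$.

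**Lemma 10.** *Let $\sigma$ be smooth. Suppose that the gain is at most $n^{1/2-1/C}$, or that $W=W_0$. For every $N\ge1$ there is a $D$ with the following property, which holds with probability $1-o(1)$ in the second case.*

*On typical graphs, $x^{(t)}$ and $h^{(t)}$ are uniformly within $O(n^{-N})$ of functions $\tilde x^{(t)}$ and $\tilde h^{(t)}$ whose coordinates are linear combinations of terms of size at most $D$. The function $\tilde x^{(t)}$ depends only on the weights of the first $t-1$ layers.*

*Proof.* We construct the approximations layer by layer, using a fixed Taylor order $J$. There are boundedly many terms of bounded size. So a vector-valued linear combination of them takes its values in a subspace of dimension $O(1)$, whatever the width.

At layer $t$, we will meet one such subspace $S$, determined by the earlier layers. For the rows $w_i$ of $W^{(t)}$, we need

$$\|W^{(t)}\|_{\rm op}\le\lambda_t\sqrt d,\qquad \frac1d\sum_i|\mathrm{proj}_S\,w_i|^{2J}\le\lambda_t^{2J}.\tag{4}$$

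In the first case, (4) follows from the definition of the gain. In the second, we take $\lambda_t=\log n$. The left sides in (4) have expectations $O(\sqrt d)$ and $O(1)$, so (4) holds with probability $1-o(1)$ by Markov's inequality.

Put $\Lambda_t=\lambda_1\cdots\lambda_t$ and $\theta=\Lambda_L\delta$. For large $n$ we have $\theta\le n^{-1/(2C)}$. Choose $J$ so that $\Lambda_L\theta^J\le n^{-N}$.

Define $\bar x^{(t)}$ and $\bar h^{(t)}$ by running the network with each $A_j\mathbf 1_\tau$ replaced by its limit $\pi_j$. These functions depend only on the type of the tuple. Since $\sigma$ is Lipschitz, (4) gives $|h^{(t)}|,|\bar h^{(t)}|=O(\Lambda_t)$ on all graphs. Writing $\bar h_\tau$ for the value of $\bar h$ on type $\tau$, we have

$$A_j(\mathbf 1_\tau h)=\bar h_\tau\,A_j\mathbf 1_\tau+A_j\big(\mathbf 1_\tau(h-\bar h)\big).$$

By induction, on typical graphs,

$$|x^{(t)}-\bar x^{(t)}|=O(\Lambda_{t-1}\delta),\qquad|h^{(t)}-\bar h^{(t)}|=O(\Lambda_t\delta).$$

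We now construct $\tilde h^{(t)}$ with error $O(\Lambda_t\theta^J)$, starting from $\tilde h^{(0)}=1$. Form $\tilde x^{(t)}$ from $\tilde h^{(t-1)}$ as in the definition of the network. Its error is $O(\Lambda_{t-1}\theta^J)$. The difference $u=\tilde x^{(t)}-\bar x^{(t)}$ takes its values in a subspace $S$ of dimension $O(1)$. On typical graphs, $|u|=O(\Lambda_{t-1}\delta)$. Set

$$\tilde h^{(t)}_i=d^{-1/2}\sum_{l<J}\frac{\sigma^{(l)}(\langle w_i,\bar x^{(t)}\rangle)}{l!}\,\langle w_i,u\rangle^l .$$

This is a linear combination of terms of bounded size. By Taylor's theorem and (4),

$$|h^{(t)}-\tilde h^{(t)}|=O\big(\lambda_t|x^{(t)}-\tilde x^{(t)}|\big)+O\big((\lambda_t|u|)^J\big)=O(\Lambda_t\theta^J).\qquad∎$$

We also need a stability estimate. With probability $1-o(1)$, every layer of every $W$ with $|W-W_0|\le\sqrt d$ has operator norm at most $2\sqrt d\log n$. Induction over the layers then gives a number $B=(\log n)^{O(1)}$ such that, for all $W,W'$ in this ball and all graphs,

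$$|z_W(G)|\le B,\qquad|z_W(G)-z_{W'}(G)|\le B\,|W-W'|/\sqrt d.\tag{5}$$

**Lemma 11.** *For each of the three classes $\mathcal N$, there are a constant $D$ and a function $e(G)$ with $\|e\|=O(n^{-1/2})$ such that every $f\in\mathcal N$ satisfies $|f-q_f|\le e$ on all graphs, for some $q_f\in\mathcal V_D$.*

*Proof.* For $\mathcal N_{\rm poly}$, Lemma 9 gives $f\in\mathcal V_D$.

For the other classes, apply Lemma 10 with $N=C+1$, using $W_0$ in the case of $\mathcal N_{\rm init}$. Let $q_f$ be the mean of $\langle a,\tilde h^{(L)}\rangle$. It lies in $\mathcal V_D$ for a suitable $D$, by Lemma 9. In $\mathcal N_{\rm init}$, replacing $W$ by $W_0$ changes $f$ by at most $Bn^{-2/3}$, by (5). In both cases, $|f-q_f|=O(n^{-1/2})$ on typical graphs, and $|f|\le n^{C+1}$ on all graphs.

Every $q\in\mathcal V_D$ is a polynomial of bounded degree in the edge variables. It has $n^{O(1)}$ Fourier coefficients, so $\max|q|\le n^{O(1)}\|q\|$. Splitting into typical and atypical graphs gives

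$$\|q_f\|^2\le O(n^{2C+2})+n^{-\omega(1)}\|q_f\|^2.$$

Thus $\max|q_f|\le n^{O(1)}$, uniformly in $f$. We can take $e=O(n^{-1/2})+n^{O(1)}\mathbf 1[G\text{ is atypical}]$. ∎

*Proof of Theorem 2.* Let $q=q_f$. By Theorem 5(b) and $\|q\|\le1+\sqrt{R(q)}$,

$$\sqrt{\mathcal E_{k,D}(y)}\le\|\Pi_{k,D}\,q-y\|\le\sqrt{R(q)}+O(n^{-1/2})\big(1+\sqrt{R(q)}\big).$$

Since $\|f-q\|=O(n^{-1/2})$ and $\mathcal E_{k,D}(y)\le1$, part (a) follows.

For (b), let $\psi_1,\dots,\psi_r$ be an orthonormal basis of $\mathcal V_D$, where $r=O(1)$, and put $\psi_0=y$. By hypercontractivity, polynomials of bounded degree in independent Bernoulli($p$) variables satisfy $\mathbb Eq^4=O(\|q\|^4)$ [O'Donnell, 2014, Chapter 10]. So all $\psi_i$ have bounded fourth moments. The empirical and true Gram matrices of $\psi_0,\dots,\psi_r$ therefore have expected squared Frobenius distance $O(1/m)$.

Let $\varepsilon'$ be a small constant multiple of $\varepsilon$, and take $K$ large. By Markov's inequality, with probability at least $1-\beta$, this distance and the empirical and true norms of $e$ are all at most $\varepsilon'$. On this event, all $q\in\mathcal V_D$ satisfy

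$$|\widehat R(q)-R(q)|\le\varepsilon'(1+\|q\|^2)\le\varepsilon'(3+2R(q)).$$

Replacing $q_f$ by $f$ changes each of $\sqrt R$ and $\sqrt{\widehat R}$ by at most $\varepsilon'$. Hence $|\widehat R(f)-R(f)|=O(\varepsilon')(1+R(f))$. ∎

### A.3 Proof of Theorem 3

We first show that a wide random network represents every term with a readout of polynomial norm. The proof combines finite differences [Pinkus, 1999] with a search for suitable neurons among random ones, as in Malach et al. [2020].

**Lemma 12.** *Let $q$ be a term of depth at most $t$, and let $N\ge1$. There is a $c$ such that the following holds with probability $1-o(1)$ if $W=W_0$ and $d\ge n^c$. Some vector $\ell$ with $|\ell|\le n^c$, depending only on the first $t$ layers, satisfies $|\langle\ell,h^{(t)}\rangle-q|\le n^{-N}$ on all tuples of all typical graphs.*

*Proof.* We use induction on $t$. Condition on the first $t-1$ layers, and write $x=x^{(t)}$.

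For $t=1$, the term is a coordinate of $x$. For $t>1$, it has the form $q'$, $A_jq'$, or $q'q''$, where $q'$ and $q''$ have depth at most $t-1$. Recall that $x$ has a constant coordinate and that $A_jh=\sum_\tau A_j(\mathbf 1_\tau h)$. In every case, $q$ is therefore within $O(n^{-N-1})$ of a product of two linear forms in $x$. These forms have norm $n^{O(1)}$, and their values are $O(1)$ on typical graphs. By polarization, it suffices to approximate the square of one such form $\langle\alpha,x\rangle$.

Choose $b$ with $\sigma''(b)\ne0$. Choose $\zeta=n^{-c_1}\le n^{-N-1}$ such that $\zeta|\alpha|\le1$. Then

$$\frac{\sigma(b+\zeta\langle\alpha,x\rangle)-2\sigma(b)+\sigma(b-\zeta\langle\alpha,x\rangle)}{\zeta^2\sigma''(b)}=\langle\alpha,x\rangle^2+O(\zeta).$$

Put $\nu=\zeta^2n^{-N-1}$. It remains to approximate $\sigma(\langle w^*,x\rangle)$ within $\nu n^{o(1)}$, for a given $w^*$ with $|w^*|=O(1)$.

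By Lemma 10, on typical graphs $x$ stays within $\nu$ of a subspace $S$ of dimension $O(1)$ that is determined by the earlier layers. Enlarge $S$ to contain $w^*$, and let

$$I=\{i:|\mathrm{proj}_S\,w_i-w^*|\le\nu\}.$$

Each row belongs to $I$ independently, with probability $\Omega(\nu^{\dim S})\ge n^{-c_2}$. If $d\ge n^{c_2+4}$, then $|I|\ge dn^{-c_2}/2\ge n^3$ with probability $1-o(1)$. For $i\in I$, write

$$\langle w_i-w^*,x\rangle=\langle\mathrm{proj}_S\,w_i-w^*,x\rangle+\langle w_i,x-\mathrm{proj}_S\,x\rangle .$$

The first summand is at most $\nu|x|=\nu n^{o(1)}$ in absolute value. For a fixed typical graph and tuple, the second summands are independent centered Gaussians of variance at most $\nu^2$, and they are independent of $I$. Their mean square over $I$ exceeds $4\nu^2$ with probability $e^{-\Omega(n^3)}$. A union bound covers the at most $2^{n^2}n^k$ choices of graph and tuple.

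Let $\ell$ equal $\sqrt d/|I|$ on $I$ and zero elsewhere. Then $\langle\ell,h^{(t)}\rangle$ is the average of $\sigma(\langle w_i,x\rangle)$ over $I$. It has the required accuracy because $\sigma$ is Lipschitz. Finally, $|\ell|^2=d/|I|\le2n^{c_2}$. ∎

The rest of the argument is a regret analysis of the readout with nearly constant features, in the manner of Daniely [2017].

*Proof of Theorem 3.* **A comparator.** By Theorem 5(a), the function

$$q=\sum_{\mathrm{tw}(F)<k,\ |V(F)|\le s}\mathbb E[y\chi_F]\,g_F$$

is within $O(n^{-1/2})$ of $\Pi_{k,s}y$. By Lemma 9, it is the mean of a linear combination of terms from a fixed finite set, with coefficients of size $n^{O(1)}$. Let $L_0$ be the largest depth of these terms, and let $L\ge L_0$.

Lemma 12 gives a constant $c_0\ge1$ with the following property. If $d\ge n^{c_0}$, then with probability $1-o(1)$ there is a readout $a^*$ with $|a^*|\le n^{c_0}$ such that $f^*=\langle a^*,z_{W_0}\rangle$ is within $1/n$ of $q$ on typical graphs. Both functions are polynomially bounded on all graphs, so

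$$R(f^*)\le\mathcal E_{k,s}(y)+o(1).$$

Put $c=4c_0+4$. Then $f^*\in\mathcal N_{\rm init}$ for $C\ge c$.

We work on the event that (5) holds and that Theorem 2(b) holds for $\mathcal N_{\rm init}$ with accuracy $\varepsilon'\le1/2$, a small constant multiple of $\varepsilon$. For suitable $m_0$ and $n_0$, all these events hold together with probability at least $1-\beta$. Applying Theorem 2(b) to the zero network gives $\frac1m\sum_iy_i^2\le3$.

**The iterates stay in $\mathcal N_{\rm init}$.** At step $t$, let $a_t$ be the readout, $z_t$ the current pooled feature vector of the current sample, and $y_t$ its label. Put $r_t=\langle a_t,z_t\rangle-y_t$, so that $a_{t+1}=a_t-\eta r_tz_t$. For a fixed vector $a^\circ$, put $r_t^\circ=\langle a^\circ,z_t\rangle-y_t$. As long as (5) applies,

$$\begin{aligned}|a_{t+1}-a^\circ|^2&=|a_t-a^\circ|^2-2\eta r_t(r_t-r_t^\circ)+\eta^2r_t^2|z_t|^2\\&\le|a_t-a^\circ|^2-\eta(1-\eta B^2)\,r_t^2+\eta\,(r_t^\circ)^2.\end{aligned}\tag{6}$$

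Here $\eta B^2=o(1)$, because $T\ge n$. Summing (6) with $a^\circ=0$ gives $|a_t|^2\le3\sqrt T$ and $\eta\sum r_t^2\le6\sqrt T$. There are $mT$ steps, so Cauchy–Schwarz yields $\eta\sum|r_t|\le\sqrt{6T}$.

By (5), step $t$ moves $W$ by at most $\eta|r_t||a_t|B/\sqrt d$. Hence

$$|W-W_0|\le5B\,T^{3/4}/\sqrt d.\tag{7}$$

Since $d\ge T^2$, the right side is $o(1)$. By induction, (5) applies throughout training. Moreover,

$$(1+|a_t|)\,|W-W_0|/\sqrt d\le15B/T\le n^{-2/3}.$$

So every iterate lies in $\mathcal N_{\rm init}$, and Theorem 2(a) gives the lower bound. This part used neither the comparator nor $L\ge L_0$, and it only needed $T\ge n$.

**The training error.** Now let $T\ge n^c$ and $a^\circ=a^*$. By (5) and (7), $r_t^\circ$ differs by $o(1)$ from the residual of $f^*$ on the same sample. Also $\widehat R(f^*)=O(1)$. Sum (6) and divide by $\eta mT=\sqrt T$ to obtain

$$\frac{1-o(1)}{mT}\sum_tr_t^2\le\frac{|a^*|^2}{\sqrt T}+\widehat R(f^*)+o(1)=\widehat R(f^*)+o(1).$$

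So some epoch has mean squared residual $\varrho^2\le\widehat R(f^*)+o(1)$.

During this epoch, the readout moves by at most $\eta Bm\varrho=B\varrho/\sqrt T$. Together with (5) and (7), this shows that the network's output changes by $o(1)$ during the epoch, uniformly over graphs. The iterate at the start of the epoch thus has training error at most $\widehat R(f^*)+o(1)$, and so does the returned network $f$.

Applying Theorem 2(b) to $f$ and $f^*$ gives $R(f)\le R(f^*)+O(\varepsilon')+o(1)$. This proves the upper bound. ∎

### A.4 Proofs of Proposition 1 and Corollary 4

*Proof of Proposition 1.* The activation is analytic and is not a polynomial. So there is a $b$ with $|b|<1/2$ at which none of its derivatives vanishes.

Fix $n$ and take the width large. By finite differences at $b$ with sufficiently small steps, linear forms in the output of a layer approximate any finitely many powers of linear forms in its input. The rows of this layer can be taken to have norm at most $1$. There are finitely many pairs $(G,\mathbf v)$, so every function of finitely many linear forms is a polynomial in them. It is therefore a linear combination of such powers.

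It follows that one layer can pass from the indicators of the $k$-WL colors at one iteration to those at the next, with any accuracy. A further $k+1$ layers compute the color frequencies and any function of them. For almost all graphs, a constant number of iterations distinguishes the graph from every non-isomorphic graph [Babai et al., 1980]. ∎

*Proof of Corollary 4.* The label $\chi_H$ has a bounded fourth moment by hypercontractivity. Part (a) follows from Theorem 3, and part (b) follows from Theorem 2(a).

For (c), we use the limit theorem of Janson [1994]. The signed counts of connected patterns $F$ converge jointly in distribution to independent standard Gaussians $Z_F$. Jointly with these, the signed count of any pattern converges to the normalized product of Hermite polynomials in the $Z_F$ of its components, with the multiplicities as degrees.

Take any sequence of networks $f$, and put $q=q_f-1/2\in\mathcal V_D$. By Lemma 11, outside an event of probability $o(1)$, a correct prediction implies $q\ne0$ and $q\chi_H\ge0$. So we may assume that $q$ is not the zero function. By Theorem 5(b),

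$$q/\|q\|=\sum_F\alpha_F\chi_F+o(1)$$

in norm. Here $F$ ranges over a fixed finite set of patterns of treewidth below $k$, and $|\alpha|\to1$.

Every subsequence has a further subsequence along which $\alpha$ converges. Along it, $(q/\|q\|,\chi_H)$ converges in distribution to $(Q,Z_H)$, where $Q$ is a nonzero polynomial in Gaussians independent of $Z_H$. Since $Q\ne0$ almost surely, $\Pr[QZ_H\ge0]=1/2$. The portmanteau theorem gives $\limsup\Pr[q\chi_H\ge0]\le1/2$. ∎
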